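# Maximally Frequent Ordered Tag Tree Patterns Cannot Be Generated in Output-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tag tree pattern is an ordered tree whose structured variables stand for arbitrary trees. Miyahara, Suzuki, Shoudai, Uchida, Takahashi and Ueda posed the problem of generating all maximally $\sigma$-frequent tag tree patterns of a collection of documents. We prove that no deterministic algorithm solves this problem in time polynomial in the total size of its input and output. The result needs no complexity assumption. It holds for every fixed threshold $0<\sigma\le 1$, for documents of height at most 8, and for patterns whose only edge label is the wildcard. For $\sigma\le 1/2$ the hard instances have just two or three maximally frequent patterns, and it is EXPTIME-hard to tell which. For $\sigma>1/2$ they consist of two documents. We also prove that testing the maximality of one such pattern is EXPTIME-complete, even for two documents that differ in one leaf. This refutes the polynomial time maximality test that was stated together with the problem.

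## 1 Introduction

**Background:** HTML and XML documents are usually modeled as ordered trees, and a mining method is expected to describe the structure that many of them share. Miyahara et al. [13] introduced tag tree patterns for this purpose. Their edges carry tags, keywords or the wildcard "?", and their variables can be replaced by arbitrary trees. Most frequent patterns are too general to be informative. The interesting ones are the *maximally frequent* patterns, those for which no frequent pattern has a strictly smaller language.

The generating algorithm of [13] takes exponential time, and there were good reasons to hope for a better one. Matching takes polynomial time, and so does finding one pattern with a minimal language covering a set of unlabeled trees [15]. Moreover, Theorem 3 of [13] states that maximality can be tested in polynomial time. It is therefore natural to ask whether mining can be fast when there are few patterns to report.

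**Data mining problems and main results:** We answer this question negatively. We study the problems **Maximality Test** and **All Maximally Frequent Tag Tree Patterns** of [13]. The following results hold for patterns whose only label is "?" and for documents of height at most 8.

1. Maximality Test is EXPTIME-complete, even for $\sigma=1$ and two documents that differ in one leaf (Theorem 1).
2. For every fixed $0<\sigma\le 1/2$, it is EXPTIME-hard to distinguish instances with exactly two maximally $\sigma$-frequent patterns from instances with exactly three. Four documents suffice when $\sigma=1/2$ (Theorem 2).
3. For every fixed $1/2<\sigma\le1$, Maximality Test is EXPTIME-hard on pairs of documents that have only polynomially many maximally $\sigma$-frequent patterns (Theorem 3).
4. There is an $\epsilon>0$ such that, for every fixed $0<\sigma\le1$, no deterministic algorithm generates all maximally $\sigma$-frequent patterns in time $2^{O(S^\epsilon)}$, where $S$ is the total size of the input and the output (Theorem 4).

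Since $\mathrm{P}\ne\mathrm{EXPTIME}$, the first result shows that Theorem 3 of [13] is false and that no other polynomial time test can replace it. Example 1 gives a small input on which the published test fails.

**Related works:** Enumeration of ordered patterns with wildcards was taken up again in [12]. For other kinds of maximal frequent patterns, output-polynomial algorithms are known not to exist *unless* $\mathrm{P}=\mathrm{NP}$. Boros et al. [1] showed this for itemsets, Kimelfeld and Kolaitis [9] for subtrees and subgraphs, and Buzzega et al. [2] for subsequences. Komoto, Kurita and Ono [10] recently showed it for ordered subtrees at height 2. For itemsets, subsequences and subtrees, an answer can be verified in polynomial time, so an unconditional bound would imply $\mathrm{P}\neq\mathrm{NP}$. Our bound is unconditional, and for $\sigma\le1/2$ it holds with a constant number of both documents and answers.

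Hard verification problems are known for database queries. Czerwiński et al. [7] showed that a local test does not characterize minimal XPath tree patterns. Ten Cate et al. [3] showed that verifying a most specific fitting conjunctive query is NEXPTIME-hard, in a setting where matching is already NP-hard.

We use several earlier ideas. Lemma 4 is a variant of the EXPTIME-hardness of ground reducibility, due to Comon and Jacquemard [6]. Simulating a union of patterns by one sliding pattern comes from Miklau and Suciu [11]. Golomb rulers were used to control the shifts of a pattern by Nicolas and Rivals [14]. Adding data to make unwanted patterns non-maximal is a familiar device in the conditional bounds above. Our main task is to control *all* patterns that match the constructed documents (Lemmas 7 and 9).

**Organization:** Section 2 defines the problems and proves two lemmas on local changes of trees. Section 3 gives the construction and settles Maximality Test. Section 4 proves the lower bounds for generation.

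## 2 Preliminaries

### 2.1 Tag Tree Patterns and Data Mining Problems

We recall the setting of [13]. Let $\Lambda$ be a nonempty set of labels, divided into tags and keywords. A *document* is a rooted ordered tree with edge labels in $\Lambda$. Its *height* is the largest number of edges on a path from the root.

**Definition 1.** Let $Tag$ and $KW$ be finite sets of tags and keywords. A **tag tree pattern** is a rooted ordered tree in which each link from a vertex to a child is either a *variable* or an edge with a label in $Tag\cup KW\cup\{?\}$.

A variable from $v$ to its child $v'$ may be replaced by any tree with at least two vertices. The root of that tree is identified with $v$ and one of its leaves with $v'$. The children of its root take the place of $v'$ among the children of $v$. Different variables are replaced independently.

A pattern $\pi$ **matches** a document if some replacement of all its variables produces the shape of the document, with each labeled edge of $\pi$ accepting the label at its place. A tag accepts an equal tag, a keyword accepts a keyword containing it, and "?" accepts every label. The *language* $L(\pi)$ is the set of documents that $\pi$ matches. Isomorphic patterns are identified.

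**Data Mining Setting.** Let $\mathcal D$ be a list of $m$ documents, possibly with repetitions, and let $0<\sigma\le1$. A pattern is **$\sigma$-frequent** if it matches at least $\sigma m$ members of $\mathcal D$. A $\sigma$-frequent pattern $\pi$ is **maximally $\sigma$-frequent** if no $\sigma$-frequent $\rho$ satisfies $L(\rho)\subsetneq L(\pi)$. We often say just *frequent* and *maximal*.

**All Maximally Frequent Tag Tree Patterns**
**Input:** $\mathcal D$, $\sigma$, $Tag$ and $KW$.
**Problem:** List the maximally $\sigma$-frequent patterns.

**Maximality Test**
**Instance:** $\mathcal D$, $\sigma$, $Tag$, $KW$ and a frequent pattern $\pi$. It is promised that $\pi$ becomes infrequent if any variable is turned into an edge, or any "?" into a member of $Tag\cup KW$.
**Question:** Is $\pi$ maximal?

**Proposition 1.** *If $Tag=KW=\emptyset$ or $\Lambda$ is a fixed finite set, both problems are solvable in time $2^{I^{O(1)}}$, where $I$ is the input size.*

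*Proof.* A frequent pattern has no more vertices than the largest document, so there are at most exponentially many candidates. It suffices to decide matching and language inclusion in exponential time. Both can be done for nondeterministic hedge automata whose horizontal languages are given by regular expressions [5, Chapter 8].

A pattern is converted to such an automaton in polynomial time. Move each edge label to the lower end of its edge, and ignore labels if $Tag=KW=\emptyset$. Use a state $\top$ that every vertex may take, and a state $q_v$ for each pattern vertex $v$. Put $e(v)=\top^*q_v\top^*$ if $v$ is the lower end of a variable, and $e(v)=q_v$ otherwise.

Let $v_1,\dots,v_l$ be the children of $v$. A vertex may take $q_v$ if its children take a word in $e(v_1)\cdots e(v_l)$ and the label of $v$, if any, accepts its label. If $v$ is the lower end of a variable, a vertex may also take $q_v$ when one of its children does. The state of the pattern root is final. □

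### 2.2 Wildcard Patterns as Expressions

From now on $Tag=KW=\emptyset$. Matching and inclusion then depend only on shapes, so we treat documents as unlabeled, whatever $\Lambda$ is.

We drop the root and call the remaining vertices *nodes*. A node is *fixed* if the link above it is an edge, and is a *variable* otherwise. A pattern is then a possibly empty sequence of *components* $\langle P\rangle$ or $[P]$. These denote a fixed node and a variable, respectively, with the pattern $P$ below it. A component is called fixed or variable according to its top node.

A *forest* is a pattern without variables, so documents are forests. The components of a forest are its *branches*. We write $\varepsilon$ for the empty sequence, use exponents for repetition, and put
$$\bullet=\langle\varepsilon\rangle,\qquad \ast=[\varepsilon],\qquad \omega=\langle\ast\rangle,\qquad m_0=\langle\bullet\rangle,\qquad m_1=\langle\bullet\bullet\rangle .$$

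A *substitution* $\theta$ assigns to each variable $x$ a nonempty forest $G_x$ with a distinguished leaf. To obtain $P\theta$, replace each $x$ by $G_x$ and hang what was below $x$ under the distinguished leaf. We say that $x$ *owns* the nodes of $G_x$. The other nodes of $P\theta$ are the fixed nodes of $P$.

Thus $L(PQ)=L(P)L(Q)$ and $L(\langle P\rangle)=\{\langle F\rangle\mid F\in L(P)\}$. The language $L([P])$ consists of the forests that have a node with a member of $L(P)$ below it. In particular, $\ast$ matches every nonempty forest and $\omega$ matches every non-leaf branch.

Let $P^-$ be $P$ with all variables made fixed. We use the following facts.

- **(P1)** $P^-$ is the unique member of $L(P)$ with the fewest nodes. If $P$ has a variable, then $L(P)$ is infinite.
- **(P2)** A pattern that matches $\bullet$ is $\bullet$ or $\ast$. A fixed component that matches $m_0$ is $m_0$ or $\omega$.
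- **(P3)** Let the last component of $P$ be variable, and let $G$ be a nonempty forest. If $P$ matches $F$ or $F\bullet$, then it matches $FG$. The symmetric statement holds for the first component.

For (P3), note that $\ast$ matches any nonempty forest, while a match of $[P']$ with $P'\ne\varepsilon$ is witnessed by a non-leaf node.

*Example 1.* Let $\sigma=1$, and let the documents be $\bullet\bullet\bullet\,m_0\,\bullet$ and $\bullet\bullet\,m_1m_0\,\bullet$. The pattern $P=\ast\bullet\omega\,\ast$ matches both. Its three variables must take the values $(\bullet\bullet,\ \bullet,\ \bullet)$ in the first document and $(\bullet,\ \bullet\bullet,\ m_0\bullet)$ in the second. By (P2), replacing any of them by a pattern other than $\ast$ destroys frequency.

The test in [13, Section 4.2] tries only such replacements, after a normalization that leaves $P$ unchanged. Hence it declares $P$ maximal. However, $P'=\bullet\bullet\ast\,m_0\,\bullet$ also matches both documents. In any member of $L(P')$, the first non-leaf branch follows at least two leaves and is not last. So $L(P')\subseteq L(P)$, and $P^-$ shows that the inclusion is strict. Thus $P$ is not maximal. The step of [13] that fails is Claim 1 in the proof of its Lemma 2, which would force $P$ and $P'$ to have the same shape.

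### 2.3 Local Edits

Let $u$ be a node of a forest, and let $t=\langle H\rangle$ consist of $u$ and its descendants. There are three *edits* at $u$:

- *deletion* replaces $t$ by $H$;
- *padding* replaces $t$ by $\bullet\,t\,\bullet$;
- *stretching* replaces $t$ by $\langle t\rangle$.

Let $P^+$ be $P^-$ stretched once at each variable of $P$. Clearly $P^+\in L(P)$.

When $\theta$ is understood, $P_x$ denotes the result of applying $\theta$ to all variables of $P$ except $x$. Then $P\theta\in L(P_x)\subseteq L(P)$. Performing an edit inside $G_x$ gives the next fact.

- **(P4)** If $x$ owns $u$, then padding or stretching $P\theta$ at $u$ gives a member of $L(P_x)$. So does deletion, unless $u$ is the distinguished leaf of $G_x$.

A *chain* is a maximal sequence of nodes in which each node after the first is the only child of the preceding one. The chains partition the nodes.

**Lemma 1.** *Let $P$ be a pattern.*

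*(i) If stretching $P^-$ once at each node of a set $M$ gives a member of $L(P)$, then every chain meeting $M$ contains a variable of $P$.*

*(ii) Let $u$ be a child of another node. If padding $P^-$ at $u$ gives a member of $L(P)$, then $u$ or a sibling of $u$ is a variable of $P$.*

*Proof.* Write the edited forest as $P\theta$. Suppose that $G_x$ has $a_x$ leaves and $b_x$ non-leaf nodes. Compared with $P^-$, the forest $P\theta$ has $\sum_x(a_x-1)$ more leaves and $\sum_x b_x$ more non-leaf nodes.

In (i) the number of leaves is unchanged, so each $G_x$ is a path. Thus $\theta$ only lengthens chains that contain variables. Comparing the lengths of the chains in preorder proves the claim.

In (ii) the number of non-leaf nodes is unchanged, so each $G_x$ is a sequence of leaves. Thus $\theta$ only adds leaves as siblings of variables. Comparing the numbers of children of the non-leaf nodes in preorder shows that the parent of $u$ has a variable child. □

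**Definition 2.** A fixed component $Q$ is **plain** if no chain contains two variables and every fixed node with a variable sibling is a leaf. We write $B\sqsubseteq Q$ if $B$ arises from $Q$ by making zero or more variables fixed. This implies $L(B)\subseteq L(Q)$.

**Lemma 2.** *Let $Q$ be plain and let $B$ be a fixed component.*

*(i) Suppose that $B\theta=Q^-$. Then $B\sqsubseteq Q$, or some $B_x$ matches a branch outside $L(Q)$ that arises from $Q^-$ by one edit.*

*(ii) If $B\sqsubseteq Q$ and $B$ matches $Q^+$, then $B=Q$.*

*Proof.* (i) If some $G_x$ has a node other than its distinguished leaf, delete that node. The result is in $L(B_x)$ by (P4), and it is too small to be in $L(Q)$.

Otherwise $B^-=Q^-$. If $B\not\sqsubseteq Q$, some variable $x$ of $B$ is fixed in $Q$, and it is not the top node. If $x$ has no variable sibling in $Q$, pad at $x$. If it has one, then $x$ is a leaf that forms a chain by itself, and we stretch at $x$. In both cases the result is in $L(B_x)$ by (P4) and outside $L(Q)$ by Lemma 1.

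(ii) Apply Lemma 1(i) to $B$. The chain of each variable of $Q$ contains a variable of $B$. As $Q$ is plain and $B\sqsubseteq Q$, these two variables coincide. □

## 3 Hardness Results of Testing Maximality

We first encode a computation by a family of plain patterns. We then merge the family into one pattern $\pi$, and build documents that leave few alternatives to $\pi$.

### 3.1 Covering All Branches by Plain Patterns

Let $\varphi(X,Y,Z)$ be a CNF formula in three blocks of $n\ge2$ Boolean variables. The *derivable* vectors form the least subset of $\{0,1\}^n$ with the following properties. Every $a$ with $a_1=1$ is derivable. A vector $a$ with $a_1=0$ is derivable if $\varphi(a,b,c)$ holds for some derivable $b$ and $c$. We call $\varphi$ *positive* if some derivable vector begins with $00$.

**Lemma 3.** *Deciding whether $\varphi$ is positive is EXPTIME-hard.*

*Proof.* Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space [4]. Assume that each non-halting configuration has two successors. The *winning* configurations form the least set containing the accepting ones, the existential ones with a winning successor, and the universal ones whose successors are both winning.

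Fix an input. Let a vector $a$ consist of two bits $a_1,a_2$, a part $\kappa(a)$ that holds a configuration, and auxiliary bits. Build a polynomial size circuit that reads $a,b,c$ except for their auxiliary bits. It checks that $\kappa(a)$ is a configuration, that it is the initial one if $a_2=0$, and that one of the following holds:

- $\kappa(a)$ is accepting;
- $\kappa(a)$ is existential, $b_1=0$, and $\kappa(b)$ is a successor of it;
- $\kappa(a)$ is universal, $b_1=c_1=0$, and $\kappa(b),\kappa(c)$ are its two successors.

Let $\varphi$ say that the auxiliary bits of $a$ are the gate values of this circuit and that the output is true.

By induction, $\kappa(a)$ is winning whenever $a$ is derivable and $a_1=0$. Conversely, by induction, every winning configuration is $\kappa(a)$ for a derivable $a$ beginning with $01$. If that configuration is the initial one, $a$ can also be chosen to begin with $00$. Hence $\varphi$ is positive if and only if the input is accepted. □

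**Lemma 4.** *From $\varphi$ one can compute in polynomial time plain patterns $Q_1,\dots,Q_k$, with $k\ge4$, that have the following properties.*

- **(Q1)** *Each $Q_i$ matches only non-leaf branches, and $Q_i^+$ has height at most 7.*
- **(Q2)** *$Q_1=m_0$ and $Q_k=m_1$. Only $Q_1$ matches $m_0$, and only $Q_k$ matches $m_1$.*
- **(Q3)** *For $h\in\{2,3\}$, the pattern $Q_h$ has no variable and differs from $Q_i^-$ and $Q_i^+$ for all $i\ne h$.*
- **(Q4)** *Some non-leaf branch is matched by no $Q_i$ if and only if $\varphi$ is positive.*

*Proof.* Put $r=n+2$. The languages of $\tau_0=m_0$, $\tau_1=\langle\ast\ast\rangle$ and $\tau_2=\langle\omega\rangle$ partition the non-leaf branches. The first two will represent the bits 0 and 1. Let
$$\mathcal R=\{m_0,\ \langle\ast^{r+1}\rangle\}\cup\{\langle\omega^d\rangle\mid 1\le d<r\}.$$
Consider a non-leaf branch in which no leaf has a sibling. It is matched by a member of $\mathcal R$ if and only if its top node does not have exactly $r$ children.

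Let $\mathcal F$ consist of the following patterns.

- **(F1)** $\bullet\bullet,\quad \bullet\,\omega,\quad \omega\,\bullet,\quad \bullet\ast\ast,\quad \ast\bullet\ast,\quad \ast\ast\bullet$.
- **(F2)** $\omega^{i-1}\tau_2\,\omega^{r-i}$ for $1\le i\le n$.
- **(F3)** $\tau_0\,\omega^{n-1}R\,\omega$ and $\tau_0\,\omega^nR$ for $R\in\mathcal R$.
- **(F4)** A pattern $\xi\,\langle\eta\,\omega\omega\rangle\langle\zeta\,\omega\omega\rangle$ for each clause of $\varphi$ that can be false when $X_1=0$. To define it, take the partial assignment that sets $X_1=0$ and falsifies the literals of the clause. The sequences $\xi,\eta,\zeta\in\{\tau_0,\tau_1,\omega\}^n$ list its values on $X,Y,Z$, with $\omega$ for an unassigned variable.

The patterns (F1) together match exactly the forests that have at least two branches, one of which is a leaf. Our family consists of:

- $\langle P\rangle$ and $\langle[P]\rangle$ for all $P\in\mathcal F$;
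- the members of $\mathcal R$;
- $\langle\tau_1\omega^{r-1}\rangle$ and $\langle\omega\,\tau_1\omega^{r-2}\rangle$;
- $Q_2=\langle\bullet^{r+2}\rangle$ and $Q_3=\langle\bullet^{r+3}\rangle$.

Number the members without repetition so that $Q_1=m_0$ and $Q_k=m_1$.

All variables are leaves, except the displayed variable of $\langle[P]\rangle$, which has at least two children. So each variable ends its chain. The only fixed nodes with variable siblings are leaves from (F1). Hence all members are plain.

Each member has height at most 5 and at most two variables on any downward path, which gives (Q1). The members with at most three nodes are $m_0$, $m_1$ and $\langle\omega\rangle$, which gives (Q2). Except in $Q_2$ and $Q_3$, the top node has at most $r+1$ children, which gives (Q3).

For (Q4), first let $t$ be a non-leaf branch matched by no member. No pattern of $\mathcal F$ matches the forest below any node of $t$. By (F1), no leaf of $t$ has a sibling. Call a node with exactly $r$ children a *record*. By (F2), the first $n$ children of a record represent a vector $a\in\{0,1\}^n$. If $a_1=0$, its last two children are records by (F3), and their vectors $b,c$ satisfy $\varphi(a,b,c)$ by (F4). By induction on height, the vector of every record is derivable. The top node of $t$ is a record because of $\mathcal R$, and its vector begins with $00$ because of the third group of patterns. So $\varphi$ is positive.

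Conversely, we define a branch for each derivable $a$ by induction on its derivation:
$$t(a)=\langle e_1\cdots e_n\,t'\,t''\rangle .$$
Here $e_i=m_0$ if $a_i=0$, and $e_i=\langle m_0m_0\rangle$ if $a_i=1$. If $a_1=1$, take $t'=t''=m_0$. Otherwise take $t'=t(b)$ and $t''=t(c)$, where $a$ is derived from $b$ and $c$.

No leaf of $t(a)$ has a sibling, so (F1) matches below no node. The patterns (F2)–(F4) need exactly $r\geq4$ branches, so they could match only below the top node of some $t(a')$. There the construction excludes them. If $a$ begins with $00$, the last three groups of the family do not match $t(a)$ either. □

### 3.2 Construction of the Documents

Put
$$p_i=(i-1)+2k(i-1)^2\quad(1\le i<k),\qquad p_k=K=3p_{k-1}.$$
We call $0=p_1<\dots<p_k=K$ the *marked* positions.

The differences $p_i-p_j$ with $i\ne j$ are pairwise distinct, so these positions form a Golomb ruler. Indeed, for $i,j<k$ we have
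$$p_i-p_j=(i-j)\bigl(1+2k(i+j-2)\bigr).$$
The residue modulo $2k$ determines $i-j$, and then the value determines $i+j$. These differences have absolute value at most $K/3$. Those involving $p_k$ are distinct and have absolute value at least $2K/3$.

We define non-leaf branches $A_l$ for $0<|l|\le K$. For $i\ne j$ put
$$A_{p_i-p_j}=\begin{cases}Q_i^+&\text{if }j=k,\\ Q_i^-&\text{otherwise.}\end{cases}$$
Choose each remaining $A_l$ from $\{m_0,m_1\}$ so that

$$\text{for each unmarked } p\in\{0,\dots,K\},\ \text{exactly one of } A_p \text{ and } A_{p-K}\text{ is } m_0. \tag{1}$$

These pairs of indices are disjoint, and the choice is possible whenever one of the two branches is still undefined. Suppose that both $p$ and $p-K$ are differences. If $p\le K/3$, then $p-K=p_i-p_k$ for some $i$, and $p$ would be marked. Hence $p=p_k-p_j$ and $p-K=p_1-p_j$ for some $1<j<k$. Then $A_p=m_1$ and $A_{p-K}=m_0$, so (1) holds already.

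Let $W_{p_i}=Q_i$, and let $W_p=\omega$ for unmarked $p$. Define
$$\alpha=A_{-K}\cdots A_{-1},\qquad \beta=A_1\cdots A_K,\qquad W=W_0\cdots W_K,$$
$$\pi=\ast\,W\,\ast,\qquad \pi_0=\bullet\,\alpha\,\omega\,\beta\,\ast,$$
$$d_0=\bullet\,\alpha\,m_0\,\beta\,\bullet,\qquad d_1=\bullet\,\alpha\,m_1\,\beta\,\bullet .$$

A *window* of a forest is a run of $K+1$ consecutive branches that is matched by $W$. None of its branches is a leaf. A forest is in $L(\pi)$ if and only if it has a window containing neither its first nor its last branch.

Write $m_0\beta=U_0\cdots U_K$ and $\alpha m_1=V_0\cdots V_K$ as sequences of branches. By construction,

$$\begin{array}{ll}U_p=W_p^-\text{ and }V_p=W_p^+ & \text{for marked }p,\\ \text{exactly one of }U_p,V_p\text{ is }m_0 & \text{for unmarked }p.\end{array}\tag{2}$$

**Lemma 5.**

*(i) For a non-leaf branch $t$, the forest $\bullet\,\alpha\,t\,\beta\,\bullet$ has a window if and only if some $Q_j$ matches $t$.*

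*(ii) The only window of $d_0$ is $m_0\beta$, and the only window of $d_1$ is $\alpha m_1$.*

*(iii) No window remains if $d_0$ is padded at the top node of some $U_p$, or if one $U_p$ with $p\ge1$ is replaced by a branch outside $L(W_p)$.*

*Proof.* Put $A_0=t$. A window must be $A_{-s}\cdots A_{K-s}$ for some *shift* $0\le s\le K$. Say that shift $s$ *fails at* $p$ if $A_{p-s}\notin L(W_p)$.

By the definition of the $A_l$, a marked shift $p_j$ can fail only at $p_j$. It fails there exactly when $t\notin L(Q_j)$.

An unmarked shift $s$ fails at both $p_2$ and $p_3$. For $h\in\{2,3\}$ the index $p_h-s$ is nonzero, and by (Q3) the branch $A_l$ with $l\neq0$ equals $Q_h$ only if $l=p_h-p_j$ for some $j$. This proves (i), and (ii) follows from (Q2).

For (iii), padding cuts the only window of $d_0$ and creates no new run of non-leaf branches. After a replacement of $U_p$, shift $0$ fails at $p$. Every other marked shift still fails on the branch $m_0$. Every unmarked shift failed on two different branches, of which at most one has changed. □

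By (Q4) and Lemma 5(i),
$$L(\pi_0)\subseteq L(\pi)\iff\varphi\text{ is not positive}. \tag{3}$$
The forest $\pi^-$ has $K+3$ branches, whereas every member of $L(\pi_0)$ has at least $2K+3$. Hence in all cases
$$L(\pi)\not\subseteq L(\pi_0). \tag{4}$$

Two more documents will be needed in Section 4. Let $N$ be the number of nodes of $d_0$. Let $E_1,\dots,E_q$ be the forests that arise from $d_0$ by one edit and have no window. There are at most $3N$ of them, and they can be found by polynomial time matching [15]. Put
$$g=\bullet\,E_1\bullet E_2\cdots\bullet E_q\bullet m_0,\qquad d_2=\bullet\,\alpha\,m_1\,\beta\,g,\qquad d_3=\bullet\,\alpha\,g .$$
A window cannot cross a leaf, and $\alpha$ has only $K$ branches. So $d_3$ has no window, and the only window of $d_2$ is its displayed run $\alpha m_1$.

Both $\pi$ and $\pi_0$ match $d_0$, $d_1$ and $d_2$. Neither matches $d_3$, since $d_3$ has no window and its $(K+2)$nd branch is a leaf. The documents $d_0,d_1$ have height at most 7, and $d_2,d_3$ have height at most 8. The whole construction takes polynomial time.

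### 3.3 Correctness of the Reduction

**Lemma 6.** *Let $\rho=\rho'B_0\cdots B_K\rho''$, where each $B_p$ is a fixed component other than $\bullet$, and $B_p\sqsubseteq W_p$ for every marked $p$. If $\rho$ matches $d_0$ and one of $d_1,d_2$, then $\rho=\pi$.*

*Proof.* We have $L(B_p)\subseteq L(W_p)$ for all $p$. So in each of the two documents, $B_0\cdots B_K$ must match the unique window. Hence $B_p$ matches both $U_p$ and $V_p$. By (2) we obtain $B_p=W_p$, using Lemma 2(ii) for marked $p$ and (P2) for unmarked $p$.

Moreover, $\rho'$ matches both $\bullet\alpha$ and $\bullet$. Likewise $\rho''$ matches $\bullet$ and one of $\beta\bullet$, $\beta g$. By (P2), $\rho'=\rho''=\ast$. □

The next lemma makes no assumption on the form of $\rho$.

**Lemma 7.** *Suppose that $\rho\theta=d_0$ and that $\rho$ matches $d_1$ or $d_2$. Then one of the following holds.*

*(a) $\rho=\rho'\omega\rho''$, where $\rho'$ matches $\bullet\alpha$ and $\rho''$ matches $\beta\bullet$.*

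*(b) There is a variable $x$, owning a node in the window of $d_0$, such that $\rho_x$ matches some $E_i$.*

*(c) $\rho=\pi$.*

*Proof.* If a variable owns the top node of some $U_p$, pad $d_0$ at that node. Then (P4) and Lemma 5(iii) give (b).

Otherwise the top nodes of $U_0,\dots,U_K$ are fixed nodes of $\rho$. A fixed node that lies below another node of $\rho$ also does so in $\rho\theta$, so these nodes are top nodes of components of $\rho$. The components are consecutive, because every component produces at least one branch. Thus
$$\rho=\rho'B_0\cdots B_K\rho'',\qquad \rho'\theta=\bullet\alpha,\quad B_p\theta=U_p,\quad \rho''\theta=\bullet,$$
where each $B_p$ is a fixed component other than $\bullet$.

By (P2), $B_0$ is $\omega$ or $m_0$. In the first case (a) holds, so assume that $B_0=m_0=W_0$.

For each marked $p\ge1$, apply Lemma 2(i) to $B_p\theta=W_p^-$. If its second alternative occurs for some $p$, then Lemma 5(iii) gives (b). Otherwise $B_p\sqsubseteq W_p$ for all marked $p$, and Lemma 6 gives (c). □

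**Lemma 8.** *Consider documents and a threshold for which $\pi$ and $\pi_0$ are frequent. Suppose that every frequent pattern either matches $d_3$, or matches $d_0$ and one of $d_1,d_2$. Then $\pi$ is maximal if and only if $\varphi$ is positive.*

*Proof.* If $\varphi$ is not positive, then $L(\pi_0)\subsetneq L(\pi)$ by (3) and (4), so $\pi$ is not maximal.

Let $\varphi$ be positive, and let $\rho$ be frequent with $L(\rho)\subseteq L(\pi)$. Then $\rho$ does not match $d_3$, so Lemma 7 applies. In case (a), $\rho$ matches $\bullet\alpha t\beta\bullet$ for every non-leaf branch $t$, and one of these forests has no window by (Q4) and Lemma 5(i). In case (b), $\rho$ matches some $E_i$, which has no window. Both cases contradict $L(\rho)\subseteq L(\pi)$. Hence $\rho=\pi$, and $\pi$ is maximal. □

**Theorem 1.** *For $Tag=KW=\emptyset$,* Maximality Test *is EXPTIME-complete. It remains so for $\sigma=1$ and two documents of height at most 7, one of which arises from the other by adding a leaf.*

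*Proof.* Membership follows from Proposition 1. For hardness, take $\mathcal D=(d_0,d_1)$ and the pattern $\pi$. Making one variable of $\pi$ fixed gives a different pattern of the form in Lemma 6, which therefore is not frequent. So the promise of Maximality Test holds. Now apply Lemmas 3 and 8. □

## 4 Hardness Results of Generating All Maximally Frequent Tag Tree Patterns

Theorem 1 does not by itself exclude an output-polynomial algorithm. If there were exponentially many maximal patterns, such an algorithm would have exponential time in which to examine $\pi$. The forest $g$ inside $d_2$ and $d_3$ prevents this.

### 4.1 Instances with Few Maximally Frequent Patterns

**Lemma 9.** *If $\rho$ matches $d_0$ and $d_2$, then one of the following holds.*

*(a) $L(\pi_0)\subseteq L(\rho)$.*

*(b) $L(\nu)\subseteq L(\rho)$ for some pattern $\nu$ with at most three variables that matches $d_0$, $d_2$ and $d_3$.*

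*(c) $\rho=\pi$.*

*Proof.* The last branch of $d_0$ is a leaf and that of $d_2$ is not. No fixed component matches both, so the last component of $\rho$ is variable. Fix $\theta$ with $\rho\theta=d_0$ and apply Lemma 7.

In its case (a), the pattern $\rho''$ matches $\beta\bullet$. By (P3), it matches $\beta G$ for every nonempty forest $G$. Hence $L(\pi_0)\subseteq L(\rho)$. Its case (c) needs no argument.

So assume that case (a) of Lemma 7 fails and that its case (b) holds for $x$ and $E_i$. Write $\rho=\rho_1\rho_2$, where $\rho_1$ is the longest prefix consisting of fixed components. Then $\rho_2$ begins and ends with a variable component.

Suppose that $\rho_1$ had at least $K+2$ components. The $(K+2)$nd would match both $m_0$ and $m_1$, so it would be $\omega$, and case (a) of Lemma 7 would hold. Therefore $\lambda=\rho_1\theta$ is a prefix of $\bullet\alpha$. As $x$ owns a node in the window, $x$ lies in $\rho_2$.

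Obtain $\nu$ from $\rho$ by applying $\theta$ to all variables except $x$ and the top nodes of the first and last components of $\rho_2$. Then $\nu$ has at most three variables, and
$$L(\rho_x)\subseteq L(\nu)\subseteq L(\rho).$$
In particular, $\nu$ matches $d_0$ and $E_i$.

We have $\nu=\lambda\nu'$, where $\nu'$ begins and ends with a variable component. Hence $E_i=\lambda E'$ for some $E'\in L(\nu')$. By (P3), $\nu$ matches every forest of the form $\lambda GE'H$. Both $d_2$ and $d_3$ have this form, since they begin with $\bullet\alpha$ and later contain $g$. □

We also have to count patterns with equal languages.

**Lemma 10.** *If $L(\rho)=L(\nu)$, then $\rho^-=\nu^-$, and the same chains contain variables in both patterns.*

*Proof.* The first claim is (P1). Stretching $\rho^-$ at a variable of either pattern gives a member of the common language. Apply Lemma 1(i) to the other pattern. □

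**Theorem 2.** *Fix $0<\sigma\le1/2$ and let $Tag=KW=\emptyset$. For lists of $\lfloor2/\sigma\rfloor$ documents of height at most 8, it is EXPTIME-hard to distinguish those with exactly two maximally $\sigma$-frequent patterns from those with exactly three.*

*Proof.* Put $m=\lfloor2/\sigma\rfloor\ge4$. Let $\mathcal D$ consist of $d_0$, $d_2$ and $m-2$ copies of $d_3$. Since $1<\sigma m\le2$, a pattern is frequent if and only if it matches $d_3$ or matches both $d_0$ and $d_2$. We show that the maximal patterns are $d_3$, $\pi_0$ and, exactly when $\varphi$ is positive, $\pi$.

Read as a pattern without variables, $d_3$ is frequent and has the language $\{d_3\}$. So it is maximal. Any other pattern matching $d_3$ has a larger language by (P1), and is not maximal.

Now let $\rho$ be a frequent pattern that does not match $d_3$. Case (b) of Lemma 9 is excluded, so
$$L(\pi_0)\subseteq L(\rho)\quad\text{or}\quad\rho=\pi. \tag{5}$$
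A frequent $\rho$ with $L(\rho)\subsetneq L(\pi_0)$ would not match $d_3$. By (5) it would equal $\pi$, contrary to (4). Thus $\pi_0$ is maximal. By Lemma 8, $\pi$ is maximal exactly when $\varphi$ is positive.

By (5), any remaining maximal $\rho$ satisfies $L(\rho)=L(\pi_0)$. By Lemma 10, $\rho^-=d_0$, and exactly two chains contain variables of $\rho$: the last leaf and the middle branch $m_0$. The top node of $m_0$ is not a variable, since padding there makes the $(K+2)$nd branch a leaf and so leaves $L(\pi_0)$. Hence $\rho=\pi_0$. Lemma 3 completes the proof. □

**Theorem 3.** *Fix $1/2<\sigma\le1$ and let $Tag=KW=\emptyset$.* Maximality Test *is EXPTIME-hard on pairs of documents of height at most 8 that have $O(N^9)$ maximally $\sigma$-frequent patterns, where $N$ is the number of nodes of the smaller document.*

*Proof.* Let $\mathcal D=(d_0,d_2)$. A pattern is frequent if and only if it matches both documents. The promise holds for $\pi$ by Lemma 6, as in Theorem 1. By Lemma 8, $\pi$ is maximal exactly when $\varphi$ is positive. It remains to count the maximal patterns.

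Let $\rho\ne\pi$ be maximal. Since $\pi_0$ has two variables, Lemma 9 gives a frequent $\nu$ with at most three variables and $L(\nu)\subseteq L(\rho)$. Maximality gives $L(\rho)=L(\nu)$.

Choose $\theta$ with $\nu\theta=d_0$. For each variable $x$ of $\nu$, record three nodes of $d_0$: the top nodes of the first and last branches of $G_x$, and its distinguished leaf. These determine the nodes owned by $x$, so the records together determine $\nu$. Hence there are $O(N^9)$ choices for $\nu$.

As $\nu$ matches $d_0$, it has height at most 7. By Lemma 10, $\rho$ has the same shape as $\nu$, and its variables lie on at most three given chains of at most seven nodes each. So each $\nu$ accounts for at most $2^{21}$ patterns $\rho$. □

### 4.2 The Lower Bound for Generating Algorithms

**Theorem 4.** *There is an $\epsilon>0$ such that the following holds for every fixed $0<\sigma\le1$. No deterministic algorithm solves* All Maximally Frequent Tag Tree Patterns *with threshold $\sigma$ in time $2^{O(S^\epsilon)}$, where $S$ is the total size of the input and the output. This holds even for $Tag=KW=\emptyset$ and documents of height at most 8. If $\sigma\le1/2$, it holds for instances with at most three output patterns. If $\sigma>1/2$, it holds for two documents.*

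*Proof.* By the time hierarchy theorem [8], some language in EXPTIME cannot be decided in time $O(2^\ell)$ on inputs of length $\ell$. Reduce it by Lemma 3 to a formula $\varphi$. Then build the documents of Theorem 2 or Theorem 3, according to $\sigma$.

These documents have polynomially many maximal patterns, none larger than the largest document. So there is a constant $c$, independent of $\sigma$, with $S=O(\ell^c)$. Put $\epsilon=1/(2c)$.

Given an algorithm as in the statement, run it and look for $\pi$ in its output. By Lemma 8, this decides the language in time $2^{O(\sqrt\ell)}$, a contradiction. □

The same reduction applies to memory. An algorithm that writes the patterns one after another with polynomial working space lets us compare each of them with $\pi$ in polynomial space. So no such algorithm exists, whatever its running time, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

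The lower bounds also hold for nonempty $Tag$ and $KW$, provided that some label in $\Lambda$ is accepted by no member of $Tag\cup KW$. If all edges of the documents receive that label, every frequent pattern uses only "?".

## 5 Conclusions

We have shown that generating the maximally frequent ordered tag tree patterns is intractable without any complexity assumption. The cause is neither the size of the output nor the amount of data. At threshold $1/2$, four documents of bounded height with at most three answers already encode exponential time computations. The difficulty comes from comparing patterns by their languages, since a frequent pattern can have a strictly more specific frequent pattern that no substitution reaches.

Our proofs use the order of siblings and documents of height up to 8. They do not settle the corresponding problem for unordered patterns, or determine the least height at which the lower bounds begin.
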